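# The Covariance Reset Can Destroy or Create Stability in Lie Group Extended Kalman Filters with Fast, Accurate Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyzes how the covariance reset affects the stability of extended Kalman filters (EKFs) on matrix Lie groups when the data are noisy. We consider group-affine systems with a left-invariant measurement in isotropic noise and with process noise in every measured direction. The sampling interval, the process noise covariance and the measurement standard deviation tend to zero at the same rate, and the initial covariance is correspondingly small. We prove that the filter converges to an ordinary differential equation in which the reset leaves two noise-induced terms. For constant inputs, this yields a stability criterion that decides all but the marginal cases. For an observable, correctly modeled wheeled robot below an explicit speed, the full-order reset turns the heading estimate around by 180° with probability tending to one, while the reported covariance tends to zero. The left-invariant EKF without reset remains accurate. For a robot with zero nominal speed and anisotropic process noise, the reset instead stabilizes a heading that otherwise drifts.

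## I. Introduction

Many navigation filters keep their state estimate on a matrix Lie group and their covariance in local coordinates centered at that estimate. Every measurement moves the estimate, and therefore the coordinates. The designer must decide whether the covariance should be transformed accordingly, in a step known as the *covariance reset*.

The invariant EKF (IEKF) of Barrau and Bonnabel [1] has no reset. For group-affine systems with invariant measurements and noise-free data, it converges locally under the conditions that make the linear Kalman filter stable. Resets for attitude estimation were derived in [2], [3]. Maurer, Basso, Schmidt-Didlaukies and Bryne [4] proved that a full-order reset makes the left- and right-invariant filters identical, and they call the resulting filter the LEKF. Ge et al. [5] obtained the same equivalence and, on the basis of simulations, recommend the reset for all high-performance filters. Han et al. [6] relate general error-state filters through covariance transformations.

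What the reset does to the convergence of the IEKF is posed as an open question in [4]. A linearization about the noise-free solution cannot distinguish the two filters, since the reset is inactive when the innovation vanishes. With noise, the reset acts at every sample, and its effects can accumulate.

It is well known that an EKF may acquire spurious information about unobservable states [7], [8], and that an invariant error can prevent this [9]. These works do not decide the stability of a filter for an observable system. Picard [10] studies the efficiency of the Euclidean EKF at small noise. Closest in method is Ljung's analysis of the EKF as a parameter estimator through an averaged differential equation [11]. We use that idea and the martingale techniques of stochastic approximation [12].

This paper makes three contributions. All concern group-affine systems with a left-invariant measurement in isotropic noise and with process noise in every measured direction. The sampling interval, the process noise covariance and the measurement standard deviation are proportional to $\varepsilon\to0$, and the initial covariance is small.

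Firstly, we derive the limiting equations of the filter for any such system, allowing large errors in the unmeasured states. They cover all six filters compared in [4]. The reset adds an information matrix to the Riccati equation and a generally different matrix to the feedback that acts on the error. Neither vanishes with the noise.

Secondly, we obtain a stability criterion for constant inputs, nondegenerate process noise and a detectable limiting Riccati equation. If an explicit matrix is Hurwitz, the error stays small for a time equal to any power of $1/\varepsilon$. If it has an unstable eigenvalue, the error reaches order one in time $O(\log(1/\varepsilon))$.

Thirdly, we show that the reset can change stability in either direction. On $\mathrm{SE}(2)$ and $\mathrm{SO}(3)$ we give observable systems for which, below a sharp critical speed, the correctly tuned LEKF settles at an error of 180°, while the left IEKF is accurate and consistent. We also give systems for which the LEKF is stable and the left IEKF drifts. To our knowledge, neither effect has been established before.

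Section II collects the background. Section III defines the filters and derives their limit. Section IV proves the stability criterion, Section V applies it to a wheeled robot, and Section VI concludes.

## II. Preliminaries

### A. Notation

Let $\mathrm G$ be a connected matrix Lie group of dimension $k$. Its Lie algebra is identified with $\mathbb R^k$ through $(\cdot)^\wedge$, and $\exp$, $\log$, $\mathrm{Ad}$ and $\mathrm{ad}$ are written in these coordinates. The right group Jacobian is

$$\mathrm J_\zeta=\int_0^1\mathrm{Ad}_{\exp(-s\zeta)}\,ds=I-\tfrac12\mathrm{ad}_\zeta+O(|\zeta|^2).$$

We write $\operatorname{sym}X=X+X^{\mathsf T}$. The Euclidean and operator norms are $|\cdot|$, and $\|\cdot\|_p$ is the $L^p$ norm. Positive constants $c$ and $C$ may change between lines but do not depend on $\varepsilon$. For convenience, $1/\varepsilon$ is an integer.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(\varepsilon^p)$ for every $p$. By Markov's inequality, polynomially many variables with uniformly bounded moments of all orders are simultaneously smaller than $\varepsilon^{-\gamma}$ w.o.p., for each $\gamma>0$.

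### B. Group-Affine Systems

A smooth vector field $X_u(g)=g\,a(g,u)^\wedge$ is *group-affine* if

$$X_u(g_1g_2)=X_u(g_1)g_2+g_1X_u(g_2)-g_1X_u(I)g_2 .$$

By [1], the error $E=\hat g^{-1}g$ between two of its trajectories then satisfies

$$\dot E=\beta(E)^\wedge E,\qquad \beta(E):=\mathrm{Ad}_E\,a(E,u)-a(I,u),\tag{1}$$

and the flow of (1) consists of automorphisms of $\mathrm G$. We define $A$ by $\beta(\exp\xi)=A\xi+O(|\xi|^2)$. The dependence of $\beta$ and $A$ on $u$ is suppressed.

### C. Martingales and Riccati Equations

We use three classical results.

**(F1)** For martingale differences $d_i$ and $p\ge2$, the inequalities of Doob and Burkholder [13, Ch. 2] give

$$\Big\|\max_n\Big|\sum_{i<n}d_i\Big|\Big\|_p\le C_p\Big(\sum_i\|d_i\|_p^2\Big)^{1/2}.$$

**(F2)** If $\mu_i$ is a stationary, ergodic, square-integrable martingale difference sequence, then $\sqrt\varepsilon\sum_{i<t/\varepsilon}\mu_i$ converges in distribution, as a process, to a Brownian motion with covariance $\mathbb E[\mu_0\mu_0^{\mathsf T}]$ [14, Sec. 18].

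**(F3)** Let $Q_0\succ0$ and $S\succeq0$, and let $(F,S)$ be detectable. Every positive semidefinite solution of $\dot\Pi=\operatorname{sym}(F\Pi)+Q_0-\Pi S\Pi$ converges to the same $\Pi_\infty\succ0$, and $F-\Pi_\infty S$ is Hurwitz [15, Ch. 4]. The convergence is therefore exponential.

## III. Extended Kalman Filters with Fast, Accurate Measurements

### A. System Dynamics and Measurements

The state follows a Stratonovich equation and is measured at the times $t_n=n\varepsilon$:

$$dg=g\,a(g,u)^\wedge dt+\sqrt\varepsilon\,g\circ dW^\wedge,\qquad y_n=g(t_n)\cdot b+\varepsilon\bar\eta_n .\tag{2}$$

Here $W$ is a Brownian motion with covariance $Q$, and the $\bar\eta_n\sim\mathcal N(0,I_m)$ are independent of each other and of $W$. The group acts smoothly on $\mathbb R^m$ by rigid motions, and $b\in\mathbb R^m$ is fixed. Position, velocity and direction measurements have this form.

Let $H$ be the stabilizer of $b$ and $\mathfrak h$ its Lie algebra, which is the kernel of the derivative of $\xi\mapsto\exp(\xi)\cdot b$ at zero. We choose coordinates $\xi=(\xi_1,\xi_2)$ such that $\mathfrak h=\{\xi_2=0\}$ and this derivative is an isometry on $\{\xi_1=0\}$. Thus $\xi_2$ is measured and $\xi_1$ is not. Matrices are partitioned accordingly, and a single block inside $\exp$ or $\mathrm{ad}$ is padded with zeros.

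**Assumptions.** *The following hold throughout.*

1. *The drift is group-affine, and the input $u(t)$ is deterministic, bounded and Lipschitz.*
2. *We have $0<\dim H<k$ and $Q_{22}\succ0$.*
3. *The initial covariance is $P_0=\operatorname{diag}(\varepsilon\Pi_0,\varepsilon^2V_0)$ with $\Pi_0,V_0\succ0$. The initial error is $\exp(\xi_0)h_*$, where $h_*\in H$ is fixed and $\xi_0\sim\mathcal N(0,P_0)$ is independent of the noise.*

The case $h_*=I$ is a consistent initialization. After a rotation of the $\xi_2$ coordinates, we may take $Q_{22}=\operatorname{diag}(q_i)$.

### B. The Filters

Multiplying the residual $y_n-\hat g\cdot b$ by the transposed rotation part of $\hat g$ gives $E\cdot b-b$ plus a rotated noise vector. The Kalman gain uses only the projection of this vector onto the range of the measurement derivative. We call this projection $r_n$, and its noise part $\varepsilon\eta_n$. By rotational invariance, the $\eta_n$ are standard Gaussian vectors, independent of each other and of $W$. The measurement matrix becomes $C_0=(0\;\;I)$.

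**Algorithm 1 (EKF with reset matrix $R$).**

*Propagation.* Between measurements, solve

$$\dot{\hat g}=\hat g\,a(\hat g,u)^\wedge,\qquad \dot P=\operatorname{sym}(AP)+\varepsilon Q .$$

*Measurement update.* At $t_n$, set

$$\begin{aligned}
\mathsf K&=PC_0^{\mathsf T}(C_0PC_0^{\mathsf T}+\varepsilon^2I)^{-1},& \zeta&=\mathsf Kr_n,& P^\oplus&=(I-\mathsf KC_0)P,\\
\hat g^+&=\hat g\exp\zeta,& P^+&=R(\zeta)P^\oplus R(\zeta)^{\mathsf T}.
\end{aligned}$$

We allow any smooth reset of the form

$$R(\zeta)=I-\lambda\,\mathrm{ad}_\zeta+O(|\zeta|^2),\qquad\lambda\ge0 .\tag{3}$$

The change of variables $\bar P=\mathrm{Ad}_{\hat g}P\mathrm{Ad}_{\hat g}^{\mathsf T}$ of [4] also puts the right-invariant filters in this form.

| Filter | $R(\zeta)$ | $\lambda$ |
|---|---|---|
| Left IEKF | $I$ | $0$ |
| LEKF, left or right | $\mathrm J_\zeta$ | $1/2$ |
| Left, first-order reset | $I-\frac12\mathrm{ad}_\zeta$ | $1/2$ |
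| Right, first-order reset | $\mathrm{Ad}_{\exp(-\zeta)}(I+\frac12\mathrm{ad}_\zeta)$ | $1/2$ |
| Right IEKF | $\mathrm{Ad}_{\exp(-\zeta)}$ | $1$ |

Let $E_n$ and $P_n$ be the error and covariance just before update $n$. We write

$$E_n=\exp(\varepsilon x_n)\,h_n,\qquad P_n=\begin{pmatrix}\varepsilon\Pi_n&\varepsilon^2Z_n^{\mathsf T}\\ \varepsilon^2Z_n&\varepsilon^2V_n\end{pmatrix},\tag{4}$$

where $h_n\in H$ and $x_n$ lies in the measured block. Since $H$ is closed, the factorization exists and is unique for $\varepsilon x_n$ in a fixed small ball, whenever $E_n$ lies in the corresponding neighborhood of $H$. When $h_n$ is near $I$, we put $\theta_n=\log h_n$.

### C. Two Information Matrices

For $h\in H$ and $\theta\in\mathfrak h$, define

$$\rho_h=(\mathrm{Ad}_h)_{22},\qquad\rho(\theta)=(\mathrm{ad}_\theta)_{22},\qquad\Gamma(x)\theta=\rho(\theta)x .$$

Differentiating $h\exp(\xi)h^{-1}\cdot b=h\cdot(\exp(\xi)\cdot b)$ shows that $\rho_h$ is orthogonal, so $\rho(\theta)$ is skew-symmetric. Since $\mathfrak h$ is a subalgebra,

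$$(\mathrm{Ad}_h\xi)_2=\rho_h\xi_2,\qquad(\mathrm{ad}_\xi)_{21}=-\Gamma(\xi_2).\tag{5}$$

Let $V\succ0$ be the diagonal solution of $V^2(I+V)^{-1}=Q_{22}$. Put $L=(I+V)^{-1}=\operatorname{diag}(l_i)$ and $K=I-L$. Then

$$LV=K,\qquad V=K+Q_{22},\qquad K^{-1}LK^{-1}=Q_{22}^{-1}.\tag{6}$$

Let $w_n=\varepsilon^{-1/2}(W(t_{n+1})-W(t_n))\sim\mathcal N(0,Q)$, and extend $(w_n,\eta_n)$ independently to negative $n$. For fixed $h\in H$, consider the centered stationary Gaussian processes

$$\tilde x_{n+1}=L\tilde x_n-K\eta_n+\rho_hw_{n,2},\qquad \tilde\nu_n=\tilde x_n+\eta_n,\qquad D_{n+1}=LD_n+\Gamma(K\tilde\nu_n).\tag{7}$$

Define

$$\mathcal I(h)=\mathbb E[D_n^{\mathsf T}LD_n],\qquad s(h)=\mathbb E[D_n^{\mathsf T}L\tilde\nu_n].$$

Both are polynomials in the entries of $\rho_h$. Let $\mathcal I=\mathcal I(I)$, and let $\mathcal G$ be the derivative of $\theta\mapsto s(\exp\theta)$ at zero.

**Proposition 1.** *If $\rho_hQ_{22}\rho_h^{\mathsf T}=Q_{22}$, then $\tilde\nu$ is white with covariance $L^{-1}$, and $s(h)=0$ and $\mathcal I(h)=\mathcal I$. The matrices $\mathcal I$ and $\mathcal G$ are symmetric and positive semidefinite, with*

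$$\theta^{\mathsf T}\mathcal I\theta=\sum_{i,j}\rho(\theta)_{ij}^2\,\frac{l_iq_j}{1-l_i^2},\tag{8}$$

$$\theta^{\mathsf T}\mathcal G\theta=\sum_{i<j}\rho(\theta)_{ij}^2\Big(\frac1{l_j}-\frac1{l_i}\Big)\Big(\frac{l_i^2(1-l_j)}{1-l_i^2}-\frac{l_j^2(1-l_i)}{1-l_j^2}\Big).\tag{9}$$

*In particular, $\mathcal I\theta=0$ if and only if $\rho(\theta)=0$, and $\mathcal G\theta=0$ if and only if $\rho(\theta)$ commutes with $Q_{22}$.*

*Proof.* By (6), $V=LVL+K^2+Q_{22}$. Hence $\tilde x_n$ has covariance $V+\Delta$, where

$$\Delta-L\Delta L=\rho_hQ_{22}\rho_h^{\mathsf T}-Q_{22}.$$

For $j\ge1$, it follows that

$$\mathbb E[\tilde\nu_{n+j}\tilde\nu_n^{\mathsf T}]=L^{j-1}\big(L(V+\Delta)-K\big)=L^j\Delta .$$

Since $D_n\theta=\sum_{j\ge1}L^{j-1}\rho(\theta)K\tilde\nu_{n-j}$, we obtain

$$\theta^{\mathsf T}s(h)=\operatorname{tr}\big[K\rho(\theta)^{\mathsf T}L^2(I-L^2)^{-1}\Delta\big].\tag{10}$$

If $\Delta=0$, then $\tilde\nu$ is white and $K\tilde\nu_n$ has covariance $Q_{22}$. This gives the first assertion, and summing a geometric series gives (8).

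Next, $q_j-q_i=(l_j^{-1}-l_i^{-1})(1-l_il_j)$. For $h=\exp\theta'$, the first-order part of $\Delta_{ij}$ is therefore $\rho(\theta')_{ij}(l_j^{-1}-l_i^{-1})$. Inserting this in (10) and pairing $(i,j)$ with $(j,i)$ gives the symmetric bilinear form associated with (9). Both parentheses in (9) have the sign of $l_i-l_j$, which proves the remaining claims. ∎

### D. Deriving the Limiting Equations

We will show that $z_n=(h_n,\Pi_n)$ follows the system

$$\begin{aligned}
\dot h&=(\beta_1(h)-\kappa_1)^\wedge h,\\
\dot\Pi&=\operatorname{sym}\big((A-\lambda\,\mathrm{ad}_\kappa)_{11}\Pi\big)+Q_{11}-Y^{\mathsf T}Q_{22}^{-1}Y-\lambda^2\Pi\,\mathcal I(h)\,\Pi,
\end{aligned}\tag{11}$$

where

$$Y=Q_{21}+\big(A_{21}+\lambda\Gamma(\beta_2(h))\big)\Pi,\qquad \kappa=\big(Y^{\mathsf T}Q_{22}^{-1}\beta_2(h)+\lambda\Pi s(h),\ \beta_2(h)\big).$$

We abbreviate (11) as $\dot z=f(u,z)$. The terms containing $\mathcal I(h)$ and $s(h)$ are induced by the noise.

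Fix $N>0$ and a compact set $\mathcal K$ of pairs $(h,\Pi)$ with $h\in H$ and $\Pi$ symmetric. Let $\tau$ be the first $n$ at which (4) fails, $z_n\notin\mathcal K$, or $t_n\ge\varepsilon^{-N}$. Put $\ell=\varepsilon^{-\gamma}$. The notation $\tilde O(\delta)$ denotes a term bounded by $C\ell^c\delta$, uniformly in $n$, with $c$ independent of $\gamma$. Only finitely many such exponents occur, and we take $\gamma>0$ so small that always $c\gamma\le1/10$.

**Lemma 1.** *With overwhelming probability, (4) holds for all $n\le\tau$, with $V_n=O(1)$ and $x_n,Z_n=O(\ell)$. Moreover, for $n<\tau$,*

$$\begin{aligned}
V_{n+1}&=K_n+Q_{22}+\tilde O(\varepsilon),\\
x_{n+1}&=L_nx_n-K_n\eta_n+\beta_2(h_n)+\rho_{h_n}w_{n,2}+\tilde O(\varepsilon),\\
Z_{n+1}&=L_nZ_n+Q_{21}+\big(A_{21}+\lambda\Gamma(K_n\nu_n)\big)\Pi_n+\tilde O(\varepsilon),
\end{aligned}\tag{12}$$

$$\begin{aligned}
h_{n+1}&=\exp\big(\varepsilon[\beta(h_n)+\mathrm{Ad}_{h_n}w_n-\kappa^n]_1+\tilde O(\varepsilon^2)\big)h_n,\\
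\Pi_{n+1}&=\Pi_n+\varepsilon\big[\operatorname{sym}\big((A-\lambda\,\mathrm{ad}_{\kappa^n})_{11}\Pi_n\big)+Q_{11}-Z_n^{\mathsf T}L_nZ_n\big]+\tilde O(\varepsilon^2).
\end{aligned}\tag{13}$$

*Here $L_n=(I+V_n)^{-1}$, $K_n=I-L_n$, $\nu_n=x_n+\eta_n$ and $\kappa^n=(Z_n^{\mathsf T}L_n\nu_n,\,K_n\nu_n)$, and the input is evaluated at $t_n$.*

*Proof.* Let $\alpha_t$ be the flow of (1) from $t_n$ to $t$, and let $\Phi_t=I+O(\varepsilon)$ be its derivative at the identity. Because $\alpha_t$ is an automorphism, the Stratonovich chain rule gives

$$E_{n+1}=\alpha_{t_{n+1}}\big(\exp(-\zeta)E_nU_n\big).\tag{14}$$

Here $U_n$ is the value at $t_{n+1}$ of the solution of the linear equation $dU=\sqrt\varepsilon\,U\circ(\Phi_t^{-1}dW)^\wedge$ with $U(t_n)=I$. The usual moment estimates for linear equations give $\|U_n-I-\varepsilon w_n^\wedge\|_p=O(\varepsilon^2)$ for all $p$. Consequently, w.o.p. and over the whole horizon,

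$$|w_n|,|\eta_n|\le\ell,\qquad\log U_n=\varepsilon w_n+\tilde O(\varepsilon^2).$$

We also have $|x_0|\le\ell$ w.o.p., because $\varepsilon x_0$ is a smooth function of $\xi_0$ that vanishes when $\xi_{0,2}=0$.

Suppose that the asserted bounds hold at some $n<\tau$. Then $r_n=\varepsilon\nu_n+\tilde O(\varepsilon^2)$, and Algorithm 1 gives

$$\zeta=\varepsilon\kappa^n+\tilde O(\varepsilon^2),\qquad P^\oplus=\varepsilon\begin{pmatrix}\Pi_n&0\\0&0\end{pmatrix}+\varepsilon^2\begin{pmatrix}-Z_n^{\mathsf T}L_nZ_n&Z_n^{\mathsf T}L_n\\L_nZ_n&K_n\end{pmatrix}.$$

Reset and propagation transform $P^\oplus$ by congruence with

$$\Phi_{t_{n+1}}R(\zeta)=I+\varepsilon(A-\lambda\,\mathrm{ad}_{\kappa^n})+\tilde O(\varepsilon^2)$$

and add $\varepsilon^2Q+O(\varepsilon^3)$. Therefore

$$P_{n+1}=P^\oplus+\varepsilon^2\operatorname{sym}\big((A-\lambda\,\mathrm{ad}_{\kappa^n})\operatorname{diag}(\Pi_n,0)\big)+\varepsilon^2Q+\tilde O(\varepsilon^3).$$

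By (5), the blocks of this identity are the equations for $V$, $Z$ and $\Pi$.

For the error, use $\alpha_t(\exp\xi)=\exp(\Phi_t\xi)$ and $\alpha_{t_{n+1}}(h_n)=\exp(\varepsilon\beta(h_n)+O(\varepsilon^2))h_n$ in (14). This gives

$$E_{n+1}=\exp\big(\varepsilon[(0,x_n)-\kappa^n+\beta(h_n)+\mathrm{Ad}_{h_n}w_n]+\tilde O(\varepsilon^2)\big)h_n .$$

Factoring the exponential into its two blocks costs $\tilde O(\varepsilon^2)$. It establishes (4) at $n+1$, together with the equations for $x$ and $h$.

It remains to propagate the bounds. For small $\varepsilon$, the first equation of (12) gives $\frac12Q_{22}\preceq V_{n+1}\preceq Q_{22}+2I$. Hence $|L_n|,|L|\le\varrho$ for a fixed $\varrho<1$. The other two equations give

$$|x_{n+1}|\le\varrho|x_n|+C\ell,\qquad|Z_{n+1}|\le\varrho|Z_n|+C(|x_n|+\ell).$$

The remainders are at most one for small $\varepsilon$, so $C$ does not depend on the constants in the induction hypothesis. The induction closes. ∎

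The variables in (12) forget their past in a few samples, while those in (13) change on the time scale of the system. The next lemma averages out the former. It holds with $z=(h,\Pi)$ regarded as a pair of matrices. Near $h=I$, it also holds in the coordinates $z=(\theta,\Pi)$. Define

$$F=A_{11}-Q_{12}Q_{22}^{-1}A_{21},\qquad Q_0=Q_{11}-Q_{12}Q_{22}^{-1}Q_{21},\qquad\mathcal M=A_{21}^{\mathsf T}Q_{22}^{-1}A_{21}.\tag{15}$$

**Lemma 2.** *There are a smooth matrix function $\phi(u,z)$ and a stationary ergodic martingale difference sequence $\mu_n$, with moments of all orders, such that w.o.p.*

$$z_n=z_{n_0}+\varepsilon\sum_{i=n_0}^{n-1}\big[f(u(t_i),z_i)+\phi(u(t_i),z_i)\mu_i\big]+O(\varepsilon^{3/4})\tag{16}$$

*for all $n_0\le n\le\tau$ with $n-n_0\le1/\varepsilon$. At $\theta=0$, the $\theta$-component of $\phi\mu_n$ has covariance $Q_0+\Pi(\mathcal M+\lambda^2\mathcal I)\Pi$.*

*Proof.* Freeze $(u,z)$ in (12), replace $V_n$ by $V$, and drop the remainders. The stationary solution is

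$$x_n^\circ=K^{-1}\beta_2(h)+\tilde x_n,\qquad Z_n^\circ=K^{-1}Y+\lambda D_n\Pi .\tag{17}$$

The processes (7) are affine in the entries of $\rho_h$. Hence (17) is an affine function of one stationary Gaussian vector $X_n$, with coefficients that are smooth in $(u,z)$. This vector consists of $(w_n,\eta_n)$ and the state of a fixed stable linear system driven by these noises. With overwhelming probability, $|X_n|\le\ell$ over the whole horizon.

By (6) and (12),

$$V_{n+1}-V=L_n(V_n-V)L+\tilde O(\varepsilon),$$

so $V_n-V=\tilde O(\varepsilon+\varrho^n)$. The pair $(u(t_n),z_n)$ moves by $\tilde O(\varepsilon)$ per step. Evaluate (17) at this pair and subtract it from (12), first for $x$ and then for $Z$. Each difference obeys a linear recursion with matrix $L$, forced by the preceding differences and by $\tilde O(\varepsilon)$. Therefore

$$V_n-V,\quad x_n-x_n^\circ,\quad Z_n-Z_n^\circ=\tilde O(\delta_n),\qquad\delta_n=\varepsilon+(1+n)^2\varrho^n .$$

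Substitute (17) in (13). The terms of order $\varepsilon$ become polynomials of degree at most two in $X_n$. With $\nu_n^\circ=x_n^\circ+\eta_n$ and $(u,z)$ frozen, (6) gives

$$\begin{aligned}
\mathbb E[K\nu_n^\circ]&=\beta_2(h),\\
\mathbb E[Z_n^{\circ\mathsf T}L\nu_n^\circ]&=Y^{\mathsf T}Q_{22}^{-1}\beta_2(h)+\lambda\Pi s(h),\\
\mathbb E[Z_n^{\circ\mathsf T}LZ_n^\circ]&=Y^{\mathsf T}Q_{22}^{-1}Y+\lambda^2\Pi\mathcal I(h)\Pi .
\end{aligned}$$

The means of these polynomials are thus given by (11). Let $\chi_n$ list the centered monomials of degrees one and two in $X_n$. For a smooth $\phi$, we have shown that

$$z_{n+1}=z_n+\varepsilon f(u(t_n),z_n)+\varepsilon\phi(u(t_n),z_n)\chi_n+\tilde O(\varepsilon\delta_n).\tag{18}$$

We now apply Gordin's decomposition [16]. Let $\mathcal F_n$ be generated by the initial error and all noise preceding update $n$. The series $\psi_n=\sum_{j\ge n}\mathbb E[\chi_j\mid\mathcal F_n]$ converges geometrically in every $L^p$. Hence

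$$\mu_n=\chi_n+\psi_{n+1}-\psi_n$$

is a stationary ergodic martingale difference sequence with all moments finite, and $|\psi_n|\le\ell$ w.o.p.

Sum (18) over at most $1/\varepsilon$ steps. Since $\phi$ changes by $\tilde O(\varepsilon)$ per step, summation by parts bounds the contribution of $\psi$ by $\tilde O(\varepsilon)$. The remainders also sum to $\tilde O(\varepsilon)$. This proves (16).

For frozen $(u,z)$, the covariance of $\phi\mu_n$ is the limiting covariance of $n^{-1/2}\sum_{i<n}\phi\chi_i$. At $\theta=0$, the $\theta$-component of $\phi\chi_n$ is

$$w_{n,1}-Y^{\mathsf T}Q_{22}^{-1}K\tilde\nu_n-\lambda\Pi D_n^{\mathsf T}L\tilde\nu_n .$$

By (7), $K\tilde\nu_n=w_{n,2}+\tilde x_n-\tilde x_{n+1}$. Up to a telescoping term, the linear part is therefore $w_{n,1}-Y^{\mathsf T}Q_{22}^{-1}w_{n,2}$, which is white with covariance $Q_0+\Pi\mathcal M\Pi$. By Proposition 1, $D_n^{\mathsf T}L\tilde\nu_n$ is uncorrelated in time with covariance $\mathcal I$. The two parts are uncorrelated because odd moments of centered Gaussians vanish. ∎

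We use Lemma 2 on unit time intervals. For an integer $j\ge0$, let

$$e_j=C\varepsilon^{3/4}+C\max_{j\le t_n\le j+1}\Big|\varepsilon\sum_{j/\varepsilon\le i<\min(n,\tau)}\phi(u(t_i),z_i)\mu_i\Big| .$$

By (F1),

$$\|e_j\|_p\le C_p\sqrt\varepsilon,\qquad\text{and hence}\qquad\max_je_j\le\varepsilon^{9/20}\ \text{ w.o.p.}\tag{19}$$

Let $z^j(t)$ solve (11) from $z^j(j)=z_{j/\varepsilon}$, and suppose that it stays a fixed distance inside $\mathcal K$ on $[j,j+1]$. Gronwall's inequality applied to (16) gives, w.o.p. and simultaneously for all such $j$,

$$|z_n-z^j(t_n)|\le e_j,\qquad j\le t_n\le j+1,\quad n\le\tau .\tag{20}$$

In particular, $z_n$ does not leave $\mathcal K$ during such an interval.

**Theorem 1.** *Suppose that the solution $(h(t),\Pi(t))$ of (11) from $(h_*,\Pi_0)$ exists on $[0,T]$. Then w.o.p., for all $t_n\le T$,*

$$|E_n-h(t_n)|+\big|\varepsilon^{-1}P_n-\operatorname{diag}(\Pi(t_n),0)\big|\le\varepsilon^{2/5}.$$

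*Proof.* Take for $\mathcal K$ a compact neighborhood of the trajectory. The initial discrepancy is at most $\varepsilon^{9/20}$ w.o.p. Apply (19) and (20) on the finitely many intervals covering $[0,T]$, with the last one shortened if necessary. Lipschitz dependence of (11) on its initial condition gives $|z_n-z(t_n)|=O(\varepsilon^{9/20})$. By Lemma 1, the other terms in (4) contribute $O(\varepsilon\ell)$. ∎

## IV. Stability With and Without the Reset

From now on the filter is initialized consistently, so $h_*=I$. Since $\beta(I)=0$ and $s(I)=0$, the solution of (11) has $h(t)=I$ and

$$\dot\Pi=\operatorname{sym}(F\Pi)+Q_0-\Pi(\mathcal M+\lambda^2\mathcal I)\Pi,\qquad\Pi(0)=\Pi_0 .\tag{21}$$

This solution exists and is positive definite for all $t\ge0$. For $\lambda=0$, (21) is the reduced-order Riccati equation for noise-free measurements [17].

Expanding the first equation of (11) at $h=\exp\theta$ gives

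$$\dot\theta=\big[F-\Pi(\mathcal M+\lambda\mathcal G)\big]\theta+O(|\theta|^2).\tag{22}$$

The covariance thus accounts for the additional information $\lambda^2\mathcal I$, whereas the error receives the additional feedback $\lambda\mathcal G$. We write $F_\lambda(t)=F-\Pi(t)(\mathcal M+\lambda\mathcal G)$.

**Theorem 2.** *Let $h_*=I$, fix $t\ge0$, and put $n=\lfloor t/\varepsilon\rfloor$. Then $\theta_n/\sqrt\varepsilon$ converges in distribution to $\mathcal N(0,\Sigma(t))$, where*

$$\dot\Sigma=\operatorname{sym}(F_\lambda\Sigma)+Q_0+\Pi(\mathcal M+\lambda^2\mathcal I)\Pi,\qquad\Sigma(0)=\Pi_0 .\tag{23}$$

*The filter is consistent in the limit, meaning that $\Sigma\equiv\Pi$, if and only if $\lambda\mathcal G=\lambda^2\mathcal I$. If $\mathcal G=0$, then $\Sigma(t)\succeq\Sigma^0(t)$, where $\Sigma^0$ is the solution for the left IEKF. This inequality is strict for $t>0$ when $\lambda^2\mathcal I\succ0$.*

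*Proof.* By Theorem 1, w.o.p. $z_i$ stays within $O(\varepsilon^{2/5})$ of $(0,\Pi(t_i))$. By (22), the drift in the $\theta$-component of (16) is then $F_\lambda(t_i)\theta_i+O(\varepsilon^{4/5})$. By (F1), evaluating $\phi$ at $(0,\Pi(t_i))$ changes the martingale, stopped when this closeness fails, by $O(\varepsilon^{9/10})$ in $L^2$. Both errors are $o(\sqrt\varepsilon)$.

The remaining martingale has deterministic Lipschitz weights, so (F2) applies after summation by parts. The solution of a linear integral equation depends continuously on its forcing. Hence $\theta_n/\sqrt\varepsilon$ converges to the solution of

$$d\Theta=F_\lambda\Theta\,dt+\big[Q_0+\Pi(\mathcal M+\lambda^2\mathcal I)\Pi\big]^{1/2}dB,\qquad\Theta(0)\sim\mathcal N(0,\Pi_0),\tag{24}$$

where $B$ is an independent standard Brownian motion. Its covariance satisfies (23).

The difference $\Sigma-\Pi$ starts at zero and solves the Lyapunov equation for $F_\lambda$ with source $2\Pi(\lambda^2\mathcal I-\lambda\mathcal G)\Pi$. This proves the second assertion, and it shows that $\Sigma^0$ solves (21) with $\lambda=0$. If $\mathcal G=0$, then $\Sigma-\Sigma^0$ starts at zero and solves the same Lyapunov equation with source

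$$(\Pi-\Sigma^0)\mathcal M(\Pi-\Sigma^0)+\lambda^2\Pi\mathcal I\Pi .$$

The remaining assertions follow. ∎

As an example, consider bias-free inertial navigation with attitude and velocity as states, a spatial velocity measurement, and isotropic accelerometer noise. Here $\mathfrak h=\mathfrak{so}(3)$, $\mathcal I\succ0$ and $\mathcal G=0$. In this limit, the LEKF has a strictly larger attitude error covariance than the left IEKF for every admissible input.

The following theorem is the stability criterion.

**Theorem 3.** *Let the input be constant, $Q\succ0$ and $h_*=I$. Suppose that $(F,\mathcal M+\lambda^2\mathcal I)$ is detectable. Let $\Pi_\infty$ be the limit of (21), and put*

$$F_\infty=F-\Pi_\infty(\mathcal M+\lambda\mathcal G).$$

1. *If $F_\infty$ is Hurwitz, then for every $N$, w.o.p. $|\theta_n|\le\varepsilon^{2/5}$ for all $t_n\le\varepsilon^{-N}$.*
2. *If $F_\infty$ has an eigenvalue with positive real part, there are $\delta,C>0$ with the following property. With probability tending to one, $|\theta_n|>\delta$ at some integer time $t_n\le C\log(1/\varepsilon)$, although $|P_i|\le C\varepsilon$ for all $i\le n$.*

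*If $(A,C_0)$ is detectable, the detectability hypothesis holds for every $\lambda$, and the left IEKF falls under case 1.*

*Proof.* An eigenvector of $F$ in $\ker\mathcal M=\ker A_{21}$ is, after padding with zeros, an eigenvector of $A$ in $\ker C_0$ with the same eigenvalue. Together with $\mathcal I\succeq0$ and (F3), this proves the last assertion.

Let $\Psi$ be the time-one map of (11) in the coordinates $(\theta,\Pi)$, and let $z(t)=(0,\Pi(t))$. The set $\{\theta=0\}$ is invariant, so the derivative of $\Psi$ at $z_\infty=(0,\Pi_\infty)$ is block triangular. Its $\theta$-block is $e^{F_\infty}$. Its $\Pi$-block has spectral radius less than one by (F3). Take for $\mathcal K$ a compact neighborhood of the closure of the trajectory $z(t)$.

In case 1, $\Psi$ is a contraction near $z_\infty$ in a suitable norm. The trajectory $z(t)$ enters this neighborhood after a fixed time, up to which the proof of Theorem 1 applies. Afterwards, the distance $d_j$ between $z_{j/\varepsilon}$ and $z(j)$ satisfies $d_{j+1}\le(1-c)d_j+Ce_j$. By (19), it remains $O(\varepsilon^{9/20})$, and (20) covers the intermediate times.

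For case 2, split $\theta=\theta^++\theta^-$ along the spectral subspaces of $F_\infty$ for eigenvalues with positive and nonpositive real parts. Choose a norm with $|\theta|_*=|\theta^+|_*+|\theta^-|_*$, and constants $\Lambda>1$ and $c>0$, such that

$$|e^{F_\infty}\theta^+|_*\ge(\Lambda+c)|\theta^+|_*,\qquad|e^{F_\infty}\theta^-|_*\le(\Lambda-c)|\theta^-|_* .$$

The function $\mathcal V(\theta)=|\theta^+|_*-|\theta^-|_*$ then satisfies the cone inequality

$$\mathcal V(e^{F_\infty}\theta+d)\ge\Lambda\mathcal V(\theta)\qquad\text{whenever }|d|_*\le c|\theta|_* .\tag{25}$$

By invariance of $\{\theta=0\}$, the $\theta$-component of $\Psi$ equals

$$e^{F_\infty}\theta+O\big((|\theta|+|\Pi-\Pi_\infty|)\,|\theta|\big).$$

In a suitable norm $|\cdot|_\circ$, its $\Pi$-component contracts $\Pi-\Pi_\infty$ up to an error $O(|\theta|)$. Choose $\delta'$ small, then $\delta$ much smaller, and let

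$$\mathcal U=\{|\theta|\le\delta,\ |\Pi-\Pi_\infty|_\circ\le\delta'\}.$$

By (19) and (20), w.o.p. the sequence $z_{j/\varepsilon}$ can leave $\mathcal U$ only through $|\theta|>\delta$. Until it does, $\mathcal V_j=\mathcal V(\theta_{j/\varepsilon})$ satisfies $\mathcal V_{j+1}\ge\Lambda\mathcal V_j-Ce_j$.

Let $T$ be a large integer, so that $z_{T/\varepsilon}\in\mathcal U$ w.o.p. Up to the exit time,

$$\mathcal V_{T+j}\ge\Lambda^j(\mathcal V_T-S_T),\qquad S_T=C\sum_{i\ge0}\Lambda^{-i-1}e_{T+i}.\tag{26}$$

By (19), $\mathbb ES_T\le C\sqrt\varepsilon$ uniformly in $T$. By Theorem 2, $\mathcal V_T/\sqrt\varepsilon$ converges in distribution to $\mathcal V(\Theta(T))$.

We claim that $\mathcal V(\Theta(T))\to\infty$ in probability as $T\to\infty$. Let $\omega>0$ be the largest real part of an eigenvalue of $F_\infty$. By (F3), $F_\lambda(t)-F_\infty=O(e^{-c't})$ for some $c'>0$. It follows that

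$$\|\Theta(t)\|_2=e^{\omega t+o(t)}.$$

The upper bound comes from Gronwall's inequality in an adapted norm. For the lower bound, apply (25) to the homogeneous part of (24) with the spectrum split just below $\omega$, and use $\Pi_0\succ0$.

Variation of constants for the component $\Theta^-$ gives the exponentially smaller bound

$$\|\Theta^-(t)\|_2\le e^{\max(0,\omega-c')t+o(t)}.$$

A centered Gaussian vector of fixed dimension satisfies $\mathbb P(|\Theta|\le\alpha\|\Theta\|_2)\le C\alpha$. The claim follows.

Consequently, the probability of $\mathcal V_T-S_T\ge\sqrt\varepsilon$ tends to one when first $\varepsilon\to0$ and then $T\to\infty$. On this event, (26) forces an exit by time $T+C\log(1/\varepsilon)$, with $C$ independent of $T$. Increasing $C$ absorbs $T$. The covariance bound follows from (4), Lemma 1 and $z_i\in\mathcal K$. ∎

Both $\mathcal I$ and $\mathcal G$ arise from the $(2,1)$ block of $R(\zeta)$. If that block is set to zero, the term $\Gamma$ disappears from (12), and the same proofs give (21)–(24) with $\lambda=0$. This modification, which is in the spirit of the observability constraints of [8], restores the limiting covariance and the stability of the left IEKF.

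## V. Case Study

Consider a planar wheeled robot commanded to drive straight at speed $v\ge0$. The position of an antenna at distance $r\ge0$ behind the axle is measured. The state in $\mathrm{SE}(2)$ consists of the heading and the antenna position, so $b=0$ and $\theta_n$ is the heading error. This is the car model of [1], with a lever arm.

Let $\mathsf e_0$ generate rotation, and let $\mathsf e_1$ and $\mathsf e_2$ generate forward and lateral translation. Then $[\mathsf e_0,\mathsf e_1]=\mathsf e_2$ and $[\mathsf e_0,\mathsf e_2]=-\mathsf e_1$. Heading noise swings the antenna sideways, which gives

$$a=v\,\mathsf e_1,\qquad Q=\begin{pmatrix}\sigma_\omega^2&0&-r\sigma_\omega^2\\0&\sigma_1^2&0\\-r\sigma_\omega^2&0&\sigma_2^2\end{pmatrix}.\tag{27}$$

We assume $\sigma_\omega,\sigma_1>0$ and $\sigma_2>r\sigma_\omega$, so that $Q\succ0$. Here $A_{11}=0$ and $A_{21}=(0,v)^{\mathsf T}$. The pair $(A,C_0)$ is therefore observable for every $v>0$.

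The data (27) also define a system on $\mathrm{SO}(3)$, with a right-handed orthonormal basis $\mathsf e_0,\mathsf e_1,\mathsf e_2$ and $b=\mathsf e_0$. It describes a body spinning at rate $v$, with the direction of one body axis measured. In both cases $h_n=\exp(\theta_n\mathsf e_0)$, with $\theta_n$ defined modulo $2\pi$.

When $\sigma_1=\sigma_2=\sigma$, Proposition 1 gives

$$s(h)\equiv0,\qquad\mathcal I(h)\equiv\mathcal I=\frac{2\sigma}{\sqrt{\sigma^2+4}} .$$

**Theorem 4.** *Consider (2) and (27) on $\mathrm{SE}(2)$ or $\mathrm{SO}(3)$, with $\sigma_1=\sigma_2=\sigma$ and $h_*=I$. Fix $N>0$ and put*

$$v_c=\lambda\,r\,\sigma_\omega\sqrt{\mathcal I}.$$

1. *If $v>v_c$, then w.o.p. $|\theta_n|\le\varepsilon^{2/5}$ for all $t_n\le\varepsilon^{-N}$. This covers the left IEKF at every $v>0$.*
2. *If $0<v<v_c$, there is a constant $C$ such that, with probability tending to one,*

$$|\theta_n-\pi|\le\varepsilon^{2/5}\quad\text{and}\quad|P_n|\le C\varepsilon\qquad\text{whenever}\quad C\log(1/\varepsilon)\le t_n\le\varepsilon^{-N}.$$

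*For $r>0$ and sufficiently small $v>0$, case 2 applies to the LEKF, both first-order resets and the right IEKF.*

*Proof.* From (1),

$$\beta_1=0,\qquad\beta_2=v(\cos\theta-1,\ \sin\theta)^{\mathsf T}.$$

Moreover, $(\mathrm{ad}_\kappa)_{11}=0$, and $\Gamma(x)=x^\perp$ is the rotation of $x$ by 90°. Thus

$$Y=(0,\ v\Pi-r\sigma_\omega^2)^{\mathsf T}+\lambda\Pi\beta_2^\perp .$$

Since $\beta_2^\perp$ is orthogonal to $\beta_2$, system (11) becomes

$$\dot\theta=\frac{v}{\sigma^2}(r\sigma_\omega^2-v\Pi)\sin\theta,\qquad\dot\Pi=\sigma_\omega^2-\frac{|Y|^2}{\sigma^2}-\lambda^2\mathcal I\,\Pi^2 .\tag{28}$$

At $\theta=0$, the right-hand side for $\Pi$ is a concave quadratic. It equals $Q_0>0$ at $\Pi=0$, and it equals $\sigma_\omega^2(1-v_c^2/v^2)$ at $\Pi=r\sigma_\omega^2/v$. Its positive root is $\Pi_\infty$. Hence

$$F_\infty=\frac{v}{\sigma^2}(r\sigma_\omega^2-v\Pi_\infty)$$

has the sign of $v_c-v$. Case 1 follows from Theorem 3.

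Suppose that $0<v<v_c$. We can then choose $\bar\Pi$ with

$$\frac{\sigma_\omega}{\lambda\sqrt{\mathcal I}}<\bar\Pi<\frac{r\sigma_\omega^2}{v}.$$

For every $\theta$, we have $\dot\Pi>0$ at $\Pi=0$, and $\dot\Pi\le\sigma_\omega^2-\lambda^2\mathcal I\Pi^2$ everywhere. The compact set $\mathcal S=H\times[0,\bar\Pi]$ is therefore forward invariant, and the time-one map sends it into $H\times[0,\bar\Pi-c]$. Also, $\Pi_\infty<\bar\Pi$.

Take for $\mathcal K$ a compact neighborhood of $\mathcal S$ and the nominal trajectory. By Theorem 1, (19) and (20), w.o.p. $z_{j/\varepsilon}$ enters $\mathcal S$ by a fixed time and stays there over the whole horizon. With (20) and Lemma 1, this proves $|P_n|\le C\varepsilon$.

Within $\mathcal S$, equation (28) gives

$$\frac{d}{dt}\Big|\cot\frac\theta2\Big|\le-\omega_0\Big|\cot\frac\theta2\Big|,\qquad\omega_0=\frac{v}{\sigma^2}(r\sigma_\omega^2-v\bar\Pi)>0 .$$

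By Theorem 3, with probability tending to one, $|\theta_n|>\delta$ at an integer time $O(\log(1/\varepsilon))$. By Theorem 1, this happens after the entry into $\mathcal S$.

The function $|\cot(\theta/2)|$ is Lipschitz on the circle away from $\theta=0$. From that time on, induction with (20) therefore shows that $p_j=|\cot(\theta_{j/\varepsilon}/2)|$ satisfies

$$p_j\le\cot(\delta/2),\qquad p_{j+1}\le e^{-\omega_0}p_j+Ce_j .$$

After a further time $O(\log(1/\varepsilon))$, we have $p_j=O(\varepsilon^{9/20})$ for the rest of the horizon. Inequality (20) covers the intermediate times. ∎

Equation (28) explains the reversal. The filter can attribute a lateral innovation to a swing of the antenna or to driving with the wrong heading. The two explanations call for heading corrections of opposite sign. The second prevails only when $\Pi>r\sigma_\omega^2/v$, and at low speed the reset holds $\Pi$ below this value. Exact isotropy is not needed for the instability, because $F_\infty$ depends continuously on $Q$.

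For a sense of scale, take a lever arm of 1 m and position measurements at 10 Hz with a standard deviation of 1 cm. With noise densities of $0.02\ \mathrm{rad}/\sqrt{\mathrm s}$ and $0.03\ \mathrm m/\sqrt{\mathrm s}$, the asymptotic formula gives $v_c\approx3$ cm/s for the LEKF.

Without a lever arm the LEKF is stable, but its loss of accuracy is unbounded at low speed. For $r=0$, the steady states of (21) and (23) give

$$\frac{\Sigma(\infty)}{\Sigma^0(\infty)}=\sqrt{1+\frac{\lambda^2\mathcal I\sigma^2}{v^2}} .$$

The final result shows the opposite effect.

**Theorem 5.** *Consider (2) and (27) with $v=0$, $\sigma_1\ne\sigma_2$ and $h_*=I$. For the left IEKF, $\Sigma(t)=\Pi_0+Q_0t$. For every $\lambda>0$,*

$$\lim_{t\to\infty}\Sigma(t)=\frac{\sqrt{Q_0\mathcal I}}{\mathcal G}<\infty,$$

*and for every $N$, w.o.p. $|\theta_n|\le\varepsilon^{2/5}$ for all $t_n\le\varepsilon^{-N}$.*

*Proof.* Here $F=\mathcal M=0$, so (23) gives the claim for $\lambda=0$. By Proposition 1, $\mathcal I>0$ and $\mathcal G>0$. For $\lambda>0$, we obtain

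$$\Pi_\infty=\frac1\lambda\sqrt{\frac{Q_0}{\mathcal I}},\qquad F_\infty=-\mathcal G\sqrt{\frac{Q_0}{\mathcal I}}<0 .$$

The source term in (23) tends to $2Q_0$, which gives the limit. Theorem 3 gives the last assertion. ∎

In this case the linearized system is unobservable, but the principal axes of the robot's random motion reveal its heading locally. The reset enables the filter to use this information.

## VI. Conclusions and Future Work

We have derived the limit of the Lie group EKF for group-affine systems with fast, accurate, isotropic left-invariant measurements and process noise in every measured direction. The reset enters this limit only through its first-order coefficient, and it changes both the Riccati equation and the error feedback. As a result, stability of the left IEKF under noise neither implies nor follows from stability of the LEKF. No choice of higher-order terms in the reset removes the heading reversal, but deleting one block of the reset matrix does.

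The results are asymptotic, and they hold on horizons polynomial in $1/\varepsilon$. They do not contradict local convergence with noise-free data, and they do not address vanishing noise at a fixed sampling interval. The position-aided inertial navigation problem of [4] remains to be treated, since it includes biases and has no process noise acting directly on the measured state.
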